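# A Short Proof of the ROBOT Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal transport can be protected against outliers by letting one marginal change at a total-variation price, or by truncating the ground cost. Mukherjee et al. (2021) showed that these two formulations are equivalent for discrete measures, and for continuous measures when the cost is a metric. We give a two-paragraph proof that treats both cases together and converts optimal plans explicitly in both directions. It uses no intermediate optimization problem, duality, gluing or limiting argument. It applies on every measurable space, to every nonnegative measurable cost that vanishes on the diagonal.

## 1 Introduction

Optimal transport (OT) compares probability measures $\mu$ and $\nu$ on a space $\mathcal X$ by asking how cheaply one can be rearranged into the other. For a ground cost $c$, Kantorovich's version of the problem is

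$$
\mathrm{OT}_c(\mu,\nu)=\inf_{\gamma}\int c\,d\gamma ,
$$

where $\gamma$ ranges over the couplings of $\mu$ and $\nu$. A coupling has to account for every data point, so one remote point can dominate this value.

Mukherjee, Guha, Solomon, Sun and Yurochkin (2021) introduced a robust variant, ROBOT, in which $\mu$ may first be replaced by another probability measure $\mu+s$ at the price $\lambda\|s\|$. Their main result, Theorem 3.1, is the identity

$$
\inf_{s}\big\{\mathrm{OT}_c(\mu+s,\nu)+\lambda\|s\|\big\}=\mathrm{OT}_{\min\{c,2\lambda\}}(\mu,\nu), \tag{1}
$$

together with the recovery of an optimal plan for either side from one for the other. It allows ordinary OT solvers to be used for the robust problem.

Their discrete proof argues by contradiction from two lemmas on the structure of minimizers. Their continuous proof discretizes the measures and takes limits using Prokhorov's theorem. It is written for norm costs on $\mathbb R^d$ and absolutely continuous measures with finite first moments.

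This note makes three contributions:

- We prove (1) directly, with one formula and one estimate in each direction. The only tools are the Jordan decomposition and the Radon–Nikodym theorem. For discrete measures these amount to taking positive parts and dividing.
- The proof needs no metric, topology or moment assumption. For example, it covers the squared Euclidean cost between continuous measures.
- The formulas apply to all feasible plans, so they also convert approximate solutions without loss of accuracy.

## 2 Problem Formulation

### 2.1 The two ROBOT formulations

Let $\mu,\nu$ be probability measures on a measurable space $\mathcal X$, and let $0<\lambda<\infty$. Let $c:\mathcal X\times\mathcal X\to[0,\infty]$ be measurable for the product $\sigma$-algebra, with $c(y,y)=0$ for all $y$. Put $c_\lambda=\min\{c,2\lambda\}$.

A *plan* is a probability measure on $\mathcal X\times\mathcal X$. Subscripts $1$ and $2$ on a measure on $\mathcal X\times\mathcal X$ denote its marginals. For a finite signed measure with Jordan decomposition $s=s^+-s^-$, write $\|s\|=s^+(\mathcal X)+s^-(\mathcal X)$.

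On the left of (1), a coupling $\pi$ of $\mu+s$ and $\nu$ determines $s=\pi_1-\mu$. The constraints $\mu+s\ge0$ and $s(\mathcal X)=0$ then hold automatically. The two problems therefore read as follows.

**Formulation 1:**

$$
V_1=\inf\{J_1(\pi):\ \pi\text{ a plan},\ \pi_2=\nu\},\qquad J_1(\pi)=\int c\,d\pi+\lambda\|\pi_1-\mu\|.
$$

**Formulation 2:**

$$
V_2=\inf\{J_2(\gamma):\ \gamma\text{ a plan},\ \gamma_1=\mu,\ \gamma_2=\nu\},\qquad J_2(\gamma)=\int c_\lambda\,d\gamma .
$$

**Conventions.** Our norm is the one Mukherjee et al. use in their discrete formulation and in their proof of (1). Their Section 2.1 defines the total-variation norm with an extra factor $1/2$. With that definition the truncation level must be $\lambda$ instead of $2\lambda$, and the result follows from ours by halving $\lambda$. As in their proof, plans need not have densities. Appendix B treats that restriction.

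**Related work.** The ingredients of our proof are known. Formula (2) below is Algorithm 1 of Mukherjee et al., written for measures. Formula (3) is the rounding procedure of Altschuler et al. (2017, Algorithm 2), also written for measures; its column-scaling step is not needed here. Chizat et al. (2018, Proposition 5.3) trim excess marginal mass in the same way for unbalanced OT. Our contribution is to show that these two formulas, applied to arbitrary feasible plans, make up the whole proof.

The shortest route to (1) that we know through the literature passes through partial transport (Caffarelli and McCann, 2010). Nietert et al. (2023, Proposition 3) identify OT minimized over a total-variation ball with partial transport of a fixed mass. Dávila and Kim (2016, Proposition 2.2) identify the Lagrangian form of partial transport with truncated-cost OT. Their argument, which restricts a plan in one direction and completes it by a product in the other, is the closest to ours. Chaining the two results and optimizing over the mass gives (1) under their hypotheses. That route needs a third optimization problem and four inequalities, whereas ours has two inequalities.

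Two other standard arguments give $V_2\le V_1$. One glues a maximal coupling of $\mu$ and $\mu+s$ to $\pi$, which relies on disintegration of measures (Villani, 2009, Chapter 1). It leads to the plan (3), which we simply write down and check. The other uses dual potentials of bounded range, as in Ma et al. (2023, Theorem 2.1). It relies on Kantorovich duality and does not construct a plan. None of these results is used in our proof.

### 2.2 Discrete formulations

Let $\mu_n,\nu_m$ be probability vectors on points $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$. List these points, in that order, as $Z_1,\dots,Z_{n+m}$. Set $C_{\mathrm{aug}}(i,j)=c(Z_i,Z_j)$ and $C_\lambda(i,j)=c_\lambda(X_i,Y_j)$.

**Formulation 1 (discrete):**

$$
\min_{\Pi\ge0,\ s}\ \langle C_{\mathrm{aug}},\Pi\rangle+\lambda\|s\|_1
\quad\text{subject to}\quad
\Pi\mathbf 1=(\mu_n,0)+s,\quad \Pi^\top\mathbf 1=(0,\nu_m),\quad \mathbf 1^\top s=0 .
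$$

**Formulation 2 (discrete):**

$$
\min_{\Gamma\ge0}\ \langle C_\lambda,\Gamma\rangle
\quad\text{subject to}\quad
\Gamma\mathbf 1=\mu_n,\quad \Gamma^\top\mathbf 1=\nu_m .
$$

These are the problems of Section 2.1 on the index set $\{1,\dots,n+m\}$, with cost $C_{\mathrm{aug}}$ and marginals $\mu=(\mu_n,0)$, $\nu=(0,\nu_m)$. Indeed, a coupling of these marginals vanishes outside its upper right $n\times m$ block, and that block is $\Gamma$. The discrete case thus needs no separate proof, even if some of the points coincide.

**Two-sided formulation.** Mukherjee et al. also allow both marginals to change. In our notation this is:

**Formulation 3:**

$$
V_3=\inf_{\pi\text{ a plan}}\ \int c\,d\pi+\lambda\|\pi_1-\mu\|+\lambda\|\pi_2-\nu\| .
$$

Appendix A shows that it has the same value as the other two.

## 3 Equivalence of the formulations

**Theorem 3.1.** *In the setting of Section 2.1, which includes the discrete case and the continuous case with a metric cost, $V_1=V_2$. Formulas (2) and (3) turn any feasible plan of one formulation into a feasible plan of the other without increasing the objective. In particular, they turn optimal plans into optimal plans, and $\varepsilon$-optimal plans into $\varepsilon$-optimal plans.*

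Both directions remove a part $\beta$ of the given plan and insert another measure with the same second marginal. In the first direction, $\beta$ is the mass whose transport costs too much. In the second, it is the mass that the plan sends in excess of $\mu$. The complete proof follows.

### 3.1 From Formulation 2 to Formulation 1

Let $\gamma$ be a coupling of $\mu$ and $\nu$, and let $\beta$ be its restriction to $\{c>2\lambda\}$. Define

$$
\pi=\gamma-\beta+\operatorname{diag}(\beta_2), \tag{2}
$$

where $\operatorname{diag}(\beta_2)$ is the image of $\beta_2$ under $y\mapsto(y,y)$. Then $\pi\ge0$ and $\pi_2=\nu$. Also $\pi_1-\mu=\beta_2-\beta_1$, which has norm at most $2\gamma(c>2\lambda)$. Since $c$ vanishes on the diagonal,

$$
J_1(\pi)\le\int_{\{c\le2\lambda\}}c\,d\gamma+2\lambda\,\gamma(c>2\lambda)=J_2(\gamma).
$$

### 3.2 From Formulation 1 to Formulation 2

Let $\pi$ be a plan with $\pi_2=\nu$, and put $s=\pi_1-\mu$. Since $s(\mathcal X)=0$, both $s^+$ and $s^-$ have mass $a=\|s\|/2$. Since $s\le\pi_1$ and $\pi_1\ge0$, we have $s^+\le\pi_1$. By Radon–Nikodym, $s^+=h\pi_1$ for a measurable $h:\mathcal X\to[0,1]$. Put $\beta(dx,dy)=h(x)\,\pi(dx,dy)$, so that $0\le\beta\le\pi$ and $\beta_1=s^+$. Define

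$$
\gamma=\pi-\beta+\frac{s^-\otimes\beta_2}{a}, \tag{3}
$$

where the last term is zero if $a=0$. That term has mass $a$ and marginals $s^-$ and $\beta_2$. Hence $\gamma\ge0$, $\gamma_1=\pi_1-s^++s^-=\mu$ and $\gamma_2=\pi_2$. Using $0\le c_\lambda\le2\lambda$ and then $c_\lambda\le c$,

$$
J_2(\gamma)\le\int c_\lambda\,d\pi+2\lambda a=\int c_\lambda\,d\pi+\lambda\|\pi_1-\mu\|\le J_1(\pi). \tag{4}
$$

Taking infima in the two estimates gives $V_1=V_2$. Neither conversion increases the objective, so neither increases the gap to this common value. This proves Theorem 3.1. $\qquad\blacksquare$

### 3.3 Recovering plans in practice

For matrices, (3) takes $O((n+m)^2)$ arithmetic operations.

> **Algorithm 1: A solution of Formulation 2 from a solution $(\Pi,s)$ of Formulation 1**
>
> 1. Set $B_{ij}=s_i^+\,\Pi_{ij}/(\Pi\mathbf 1)_i$, with $0/0=0$.
> 2. Form $\Pi-B+s^-(\mathbf 1^\top B)/\|s^-\|_1$, omitting the last term if $s=0$.
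> 3. Return the upper right $n\times m$ block.

**Example.** Let $\nu=\delta_y$ and $\mu=(1-\epsilon)\delta_y+\epsilon\delta_z$, where $0<\epsilon<1$ and $c(z,y)>2\lambda$. The only coupling is $\gamma=(1-\epsilon)\delta_{(y,y)}+\epsilon\delta_{(z,y)}$. Formula (2) gives $\pi=\delta_{(y,y)}$ and $s=\epsilon(\delta_y-\delta_z)$, and both objectives equal $2\lambda\epsilon$.

The relocated outlier now shares an atom with the clean mass, so no restriction of $\pi$ to a set can separate them. This is why the reverse direction uses a weight. Here $h(y)=\epsilon$, and (3) returns $\gamma$.

## 4 Summary and discussion

The ROBOT equivalence follows from one exchange of mass in each direction. Relocating a unit of source mass to its destination incurs a penalty of at most $2\lambda$. Transporting a unit of mass anywhere incurs a truncated cost of at most $2\lambda$. Each formulation can therefore imitate the other at no extra expense, and the triangle inequality for $c$ plays no part.

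The proof does not assume that minimizers exist. It shows that one formulation has a minimizer exactly when the other does. On a Polish space, OT with a nonnegative lower semicontinuous cost has an optimal coupling (Villani, 2009, Theorem 4.1). Applying this to $c_\lambda$ shows that both infima are attained whenever $\mathcal X$ is Polish and $c$ is lower semicontinuous.

## Appendix A. Equivalence for the two-sided formulation

**Corollary A.1.** *$V_3=V_1=V_2$.*

*Proof.* Restricting Formulation 3 to plans with $\pi_2=\nu$ gives $V_3\le V_1$.

Conversely, let $\pi$ be any plan. Neither (3) nor (4) used the condition $\pi_2=\nu$, so (3) gives a plan $\sigma$ with marginals $\mu$ and $\pi_2$. Applying it to $\sigma$ in the second coordinate, with target $\nu$, gives a coupling $\gamma$ of $\mu$ and $\nu$. The first inequality of (4), used twice, yields

$$
\int c_\lambda\,d\gamma\le\int c_\lambda\,d\sigma+\lambda\|\pi_2-\nu\|\le\int c\,d\pi+\lambda\|\pi_1-\mu\|+\lambda\|\pi_2-\nu\|.
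$$

Thus $V_2\le V_3$, and Theorem 3.1 finishes the proof. $\qquad\blacksquare$

## Appendix B. Plans with densities

Mukherjee et al. display Formulation 1 in density notation, although their proof uses general couplings. For general metrics one cannot insist on Lebesgue densities. If $c(x,y)=\mathbf 1_{x\ne y}$ and $\mu=\nu$, then $V_2=0$, but every plan with a density has transport cost $1$. In the setting of their continuous proof, however, the restriction does not change the value.

**Lemma B.1.** *Let $\mu,\nu$ be absolutely continuous on $\mathbb R^d$, and let $c(x,y)=|x-y|$ for some norm. Then $V_1$ is also the infimum of $J_1$ over absolutely continuous feasible plans.*

*Proof.* By Theorem 3.1, it suffices to approximate the objective value of a plan $\pi$ of the form (2). Such a plan has $\pi_1\le\mu+\nu$, so $\pi_1$ has a density.

Let $(X,Y)\sim\pi$, and let $U$ be independent of $(X,Y)$ and uniform on the unit ball of the norm. For $t>0$, let $\pi^t$ be the law of $(X+tU,Y)$, which is feasible. If $N\subset\mathbb R^{2d}$ is a Borel null set, its section $\{x:(x,y)\in N\}$ is null for $\nu$-almost every $y$. Integrating first over $U$ gives $\pi^t(N)=0$, so $\pi^t$ is absolutely continuous.

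The transport cost of $\pi^t$ exceeds that of $\pi$ by at most $t$. Moreover $\|\pi^t_1-\pi_1\|\to0$ as $t\to0$, by continuity of translations in $L^1$. Hence $\limsup_{t\to0}J_1(\pi^t)\le J_1(\pi)$. $\qquad\blacksquare$
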